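# Simultaneous intermediate duality in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex vector minimization problems in locally convex spaces, ordered by a cone with nonempty interior, under a closedness condition which excludes a duality gap. By a theorem of El Ghali, each weakly minimal value is a limit of infimal points of lagrangeans, along a sequence of linear multipliers that depends on the value. We determine when the multipliers can be shared. Let $d$ be the codimension of the lineality space of the upper image. If $d$ is infinite, one net of finite rank multipliers (a sequence, for a separable objective space) makes the lagrangean frontiers converge to the whole primal frontier. If $d$ is finite, any $d$ frontier points share a sequence, a rank criterion decides the question for larger sets, and $d+1$ points may fail. For programs bounded below, and dual cones other than half-lines, positive multipliers always suffice for the whole frontier if and only if the dual cone has no order unit. Under weak compactness assumptions we also treat Pareto minimal points, for closed pointed cones whose interior may be empty.

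**Keywords:** vector optimization, intermediate duality, operator multipliers, Kuratowski convergence.

## 1. Introduction

Let $Y$ and $W$ be real separated locally convex spaces, and let $C$ be a convex cone with $\{0\}\subsetneq C\subsetneq W$. Its dual cone is $C^*=\{\theta\in W^*:\theta\ge0\text{ on }C\}$. For $A\subset W$, the set $\min_CA$ consists of those $a\in A$ for which $(a-C)\cap A=\{a\}$. If $\operatorname{int}C\ne\emptyset$, we put $\widehat C=\operatorname{int}C\cup\{0\}$. The *weakly minimal* points of $A$ then form the set $\min_{\widehat C}A$, which is contained in the set of *weakly infimal* points
$$\inf\nolimits_{\widehat C}A=\min\nolimits_{\widehat C}\operatorname{cl}(A+C)=\operatorname{Fr}\operatorname{cl}(A+C).$$
Here $\operatorname{Fr}$ denotes the boundary. This agrees with the definition by order closure; see Hernández et al. (2013, Sect. 2.1).

A relation $F\subset(X\times Y)\times W$ determines the problems
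$$\underset{x\in X}{\text{minimize}}\ F(x,y),\qquad y\in Y,$$
and their *marginal relation* $\Phi y=F(X,y)$. Let $\Xi$ be the space of continuous linear operators from $Y$ to $W$. To a multiplier $\xi\in\Xi$ corresponds the *marginal lagrangean*
$$\Lambda(\xi,y_0)=\{w-\xi(y-y_0):(y,w)\in\Phi\}.$$

El Ghali (2000, Thm. 4.1) proved the following intermediate duality theorem, in the framework of Dolecki and Malivert (1993). Suppose that $C$ is pointed with nonempty interior, that $\Phi$ is convex, and that $\Phi y_0=\Phi y_0+C$. Suppose also that, for every $\theta\in C^*\setminus\{0\}$, the function $\varphi_\theta(y)=\inf\theta(\Phi y)$ is *convexoid* at $y_0$, that is, equals at $y_0$ the supremum of its continuous affine minorants. Then each $w\in\min_{\widehat C}\Phi y_0$ admits a sequence $(\xi_n)\subset\Xi$ with
$$w\in\liminf_n\ \inf\nolimits_{\widehat C}\Lambda(\xi_n,y_0).\tag{1}$$
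The sequence depends on $w$. Section 4 of that paper also raises the question of one filter on $\Xi$ serving all minimal values. We treat this question for the topological lower limit which appears in (1).

Much is known about one point at a time. Sequential multiplier rules without constraint qualification were given by Jeyakumar, Lee and Dinh (2003) for scalar problems and by Boţ, Grad and Wanka (2008) for vector problems. Dinh et al. (2016) and Dinh and Long (2021) obtained asymptotic or exact duality results with operator multipliers. García-Castaño and Melguizo Padial (2019, 2026) attach to a given optimal value a convex process instead of an operator. The strong duality theorems of Löhne (2011) and Hernández et al. (2013) recover the entire frontier, but as a supremum over all multipliers. In these results different points may use different multipliers. We know of no earlier result of this kind on the convergence of individual lagrangean frontiers to the whole primal frontier.

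We assume that $\Phi+\{0\}\times C$ is convex and that
$$\{w:(y_0,w)\in\operatorname{cl}(\Phi+\{0\}\times C)\}=\operatorname{cl}(\Phi y_0+C).\tag{R}$$
Condition (R) is strictly weaker than El Ghali's hypotheses, and it is necessary if (1) is to hold at every weakly infimal point. Let $d$ be the codimension of the lineality space of the *upper image* $\operatorname{cl}(\Phi y_0+C)$. Thus $d=\dim W$ whenever the upper image contains no line.

Section 2 reduces the problem to finite sets. Section 3 contains the main result, Theorem 3.1, for cones with nonempty interior. If $d<\infty$, one sequence satisfies (1) at any $d$ prescribed points, and a rank criterion characterizes all the sets which admit common multipliers. If $d=\infty$, there is one net of finite rank operators along which
$$\inf\nolimits_{\widehat C}\Lambda(\xi_\alpha,y_0)\longrightarrow\inf\nolimits_{\widehat C}\Phi y_0$$
in the sense of Kuratowski. It can be taken to be a sequence when $W$ is separable.

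In Section 4 we characterize the cones for which positive multipliers achieve this convergence in all convex programs that are bounded below and satisfy (R). Section 5 deals with Pareto minimal points. In Section 6 we compare these results with exact duality and show that the number $d$ is sharp.

For a single point our argument reduces to separation followed by the usual rank one multiplier $\lambda(\cdot)e$, as in Dolecki and Malivert (1993) and Hernández et al. (2013). The additional step is to tilt several separating functionals slightly, so that a single operator accounts for all of them.

## 2. Characterizations of joint approximation

From now on we take $y_0=0$, write $\Lambda(\xi)$ for $\Lambda(\xi,0)$, and assume that $\Phi0\ne\emptyset$ and that $\Phi+\{0\}\times C$ is convex. The sets
$$H=\operatorname{cl}(\Phi+\{0\}\times C),\qquad K=\{w:(0,w)\in H\},\qquad K_\xi=\operatorname{cl}(\Lambda(\xi)+C)$$
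are closed and convex. Since $(y,w)\mapsto w-\xi y$ maps $H$ into $K_\xi$, we have
$$\operatorname{cl}(\Phi0+C)\subset K=K+C\subset K_\xi .$$
Condition (R) says that the first inclusion is an equality. In general we define $d\in\{0,1,\dots,\infty\}$ as the codimension of $l(K)=\{v:K+\mathbb Rv=K\}$.

For $p=(\theta,\lambda)\in W^*\times Y^*$ and $w\in K$, put
$$q(p)=\inf_{(y,v)\in H}\big(\theta(v)-\lambda(y)\big),\qquad \Delta(w,p)=\theta(w)-q(p)\ge0 .$$
The function $q$ is superadditive and positively homogeneous. Hence $\Delta(w,\cdot)$ is sublinear and $\mathcal D=\{p:q(p)>-\infty\}$ is a convex cone. The projection $B$ of $\mathcal D$ on $W^*$ lies in $C^*$. To $\xi\in\Xi$ we associate the linear subspace $\Gamma(\xi)=\{(\theta,\theta\xi):\theta\in W^*\}$, and we note that
$$q(\theta,\theta\xi)=\inf\theta(K_\xi).\tag{2}$$

**LEMMA 2.1** *We have $K=\{w:\theta(w)\ge q(\theta,\lambda)\text{ for all }(\theta,\lambda)\in\mathcal D\}$ and $d=\dim\operatorname{span}B$.*

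*Proof.* The first formula holds because $H$ is the intersection of the closed half-spaces containing it. It shows that $\bigcap_{\theta\in B}\ker\theta\subset l(K)$. Conversely, each $\theta\in B$ is bounded below on $K$, so it vanishes on $l(K)$. Thus $l(K)$ is the common kernel of $B$, which gives the second formula. ■

We say that the *Slater condition* holds if $(0,\bar w)\in\operatorname{int}(\Phi+\{0\}\times C)$ for some $\bar w$.

**LEMMA 2.2** *Each of the following implies* (R):

(i) *$\Phi+\{0\}\times C$ is closed;*

(ii) *the Slater condition holds;*

(iii) *$\varphi_\theta$ is convexoid at $0$ for every $\theta\in C^*\setminus\{0\}$.*

*Proof.* Case (i) is immediate. In case (ii), if $w\in K$, the open segment joining $(0,w)$ to $(0,\bar w)$ lies in $\Phi+\{0\}\times C$.

In case (iii), let $w\notin\operatorname{cl}(\Phi0+C)$. Separation gives $\theta\in C^*\setminus\{0\}$ with $\theta(w)<\varphi_\theta(0)$. There is then a continuous affine minorant $\lambda+a$ of $\varphi_\theta$ with $a>\theta(w)$. Hence $q(\theta,\lambda)\ge a>\theta(w)$, and $w\notin K$. ■

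**REMARK 2.1** Condition (R) does not imply (iii). Take $C=\mathbb R^2_+$ and
$$\Phi=\{(y,w)\in\mathbb R\times\mathbb R^2:\ y\ge0,\ w_2\ge0,\ w_1\ge\exp(-\sqrt{yw_2})\}.$$
This convex relation satisfies (i). For $\theta(w)=w_1$, however, $\varphi_\theta(0)=1$ and $\varphi_\theta(y)=0$ for $y>0$.

Except in Lemma 3.1 and Section 5, we henceforth assume that $\operatorname{int}C\neq\emptyset$ and $K\ne W$. We fix $e\in\operatorname{int}C$ and use the continuous seminorm
$$|v|=\inf\{t>0:te\pm v\in C\}.$$
If $M=M+C$ is closed and nonempty and $v\notin M$, then $\{t:v+te\in M\}$ is a closed half-line with positive left endpoint. Therefore
$$v+te\in\operatorname{Fr}M\quad\text{for some }t>0.\tag{3}$$

Put $E=\operatorname{Fr}K$. Under (R) this is the primal frontier $\inf_{\widehat C}\Phi0$. For $w\in E$, $\xi\in\Xi$ and $\varepsilon\ge0$, define
$$\gamma_\xi(w)=\sup\{t\ge0:w-te\in K_\xi\},$$
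$$M_\varepsilon(w)=\{p=(\theta,\lambda)\in\mathcal D:\ \theta(e)=1,\ \Delta(w,p)\le\varepsilon\}.$$
Up to sign, the *gap* $\gamma_\xi$ is the scalarizing functional of Gerth and Weidner (1990). The elements of $M_\varepsilon(w)$ are the scalar $\varepsilon$-multipliers at $w$, together with their weights.

**LEMMA 2.3** *Let $w\in E$ and $\xi\in\Xi$.*

(i) *If $p=(\theta,\theta\xi)$ and $\theta(e)\ge1$, then $\gamma_\xi(w)\le\Delta(w,p)$.*

(ii) *If $\gamma_\xi(w)\le\varepsilon$, then $M_\varepsilon(w)\cap\Gamma(\xi)\neq\emptyset$.*

(iii) *If $w_1,\dots,w_n$ lie in a convex subset of $E$ and $\varepsilon>0$, then $\bigcap_iM_\varepsilon(w_i)\ne\emptyset$.*

*Proof.* (i) If $t\geq 0$ and $w-te\in K_\xi$, then (2) gives $t\le t\theta(e)\le\Delta(w,p)$.

(ii) The point $w-\varepsilon e$ is not in the nonempty open convex set $\operatorname{int}K_\xi$. So there is $\theta\ne0$ with $\theta(w-\varepsilon e)\le\inf\theta(K_\xi)$. Necessarily $\theta\in C^*$, hence $\theta(e)>0$. Normalize $\theta$ and apply (2).

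(iii) The barycentre $b$ of the $w_i$ belongs to $E$, so $b-(\varepsilon/n)e\notin K$. Lemma 2.1 gives $p=(\theta,\lambda)\in\mathcal D$ with $0\le\Delta(b,p)<(\varepsilon/n)\theta(e)$. We may thus suppose that $\theta(e)=1$. The nonnegative numbers $\Delta(w_i,p)$ then have sum $n\Delta(b,p)<\varepsilon$. ■

The lower (resp. upper) limit of a net of sets consists of the points all of whose neighborhoods meet the sets eventually (resp. frequently). We call $S\subset E$ *jointly approximable* in a class $\Xi'\subset\Xi$ if some net $(\xi_\alpha)$ in $\Xi'$ satisfies
$$S\subset\liminf_\alpha\ \inf\nolimits_{\widehat C}\Lambda(\xi_\alpha).\tag{4}$$
When no class is named, $\Xi'=\Xi$.

**PROPOSITION 2.1** *A set $S\subset E$ is jointly approximable in $\Xi'$ if and only if, for every finite $T\subset S$ and every $\varepsilon>0$, some $\xi\in\Xi'$ satisfies $\gamma_\xi\le\varepsilon$ on $T$. The net can be chosen to be a sequence if $S$ is countable or $W$ is separable.*

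*Moreover, (4) implies that $\gamma_{\xi_\alpha}\to0$ uniformly on compact subsets of $S$. For $S=E$ it implies*
$$\liminf_\alpha\ \inf\nolimits_{\widehat C}\Lambda(\xi_\alpha)=\limsup_\alpha\ \inf\nolimits_{\widehat C}\Lambda(\xi_\alpha)=E.\tag{5}$$

*Proof.* If $w-te\in K_\xi$ and $s>|w-v|$, then $v-(t-s)e\in K_\xi$. For $w\in E$ this yields
$$\gamma_\xi(w)\le\gamma_\xi(v)+|w-v|\quad(v\in E),\qquad \gamma_\xi(w)\le|w-v|\quad(v\in\operatorname{Fr}K_\xi).\tag{6}$$
Also, $w-\gamma_\xi(w)e\in\operatorname{Fr}K_\xi$ whenever the gap is finite. So (4) is equivalent to $\gamma_{\xi_\alpha}\to0$ pointwise on $S$. This proves necessity. For sufficiency, index the net by the pairs $(T,\varepsilon)$.

If $S$ is countable or $W$ is separable, $S$ contains a sequence $(w_n)$ that is dense for $|\cdot|$. Choose $\xi_n$ for $T=\{w_1,\dots,w_n\}$ and $\varepsilon=1/n$. By the first inequality of (6), $\gamma_{\xi_n}\to0$ on $S$. The same inequality turns pointwise convergence into uniform convergence on compact sets.

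Finally, let $S=E$. The open set $\operatorname{int}K$ misses every $\operatorname{Fr}K_\xi$. If $v\notin K$, write $v=w-te$ with $w\in E$ and $t>0$, by (3). As soon as $\gamma_{\xi_\alpha}(w)<t/2$, the neighborhood $w-(t/2)e-\operatorname{int}C$ of $v$ misses $K_{\xi_\alpha}$. Hence the upper limit is contained in $E$. ■

## 3. Simultaneous intermediate duality

Given pairs $(\theta_i,\lambda_i)$, there is usually no operator with $\theta_i\xi=\lambda_i$ for all $i$, since the $\lambda_i$ need not satisfy the linear relations of the $\theta_i$. The next lemma removes this obstruction by a perturbation inside $\mathcal D$. It holds whether or not $C$ has interior points.

**LEMMA 3.1** *Let $s\le d$ be a positive integer, let $r_1,\dots,r_s\in W^*\times Y^*$, and let*
$$p_i=\sum_{j=1}^sa_{ij}r_j,\qquad a_{ij}\ge0,\quad i=1,\dots,k.$$
*Then there are $u_1,\dots,u_k\in\mathcal D$ with the following property. For all but finitely many $t>0$, some $\xi\in\Xi$ of rank at most $s$ satisfies $p_i+tu_i\in\Gamma(\xi)$ for every $i$.*

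*Proof.* Write $r_j=(\rho_j,\sigma_j)$. By Lemma 2.1 there are $b_j=(\eta_j,\mu_j)\in\mathcal D$, $j\le s$, with $\eta_1,\dots,\eta_s$ linearly independent. Put $u_i=\sum_ja_{ij}b_j\in\mathcal D$.

Choose $z_l\in W$ with $\eta_j(z_l)=\delta_{jl}$. The determinant of the matrix $\big((\rho_j+t\eta_j)(z_l)\big)$ is a monic polynomial in $t$. If $t$ is not one of its roots, the functionals $\rho_j+t\eta_j$ are independent. There are then $e_l\in W$ with $(\rho_j+t\eta_j)(e_l)=\delta_{jl}$. Define
$$\xi(y)=\sum_{l=1}^s(\sigma_l+t\mu_l)(y)\,e_l .$$
The subspace $\Gamma(\xi)$ contains each $r_j+tb_j$, and therefore contains $\sum_ja_{ij}(r_j+tb_j)=p_i+tu_i$. ■

We can now prove the main result.

**THEOREM 3.1** *Assume that $\operatorname{int}C\ne\emptyset$, that $\Phi+\{0\}\times C$ is convex, that* (R) *holds, and that $E=\inf_{\widehat C}\Phi0$ is nonempty.*

(i) *A set $S\subset E$ is jointly approximable if and only if, for every finite $T\subset S$ and every $\varepsilon>0$, there are $p_w\in M_\varepsilon(w)$, $w\in T$, such that*
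$$\dim\operatorname{span}\{p_w:w\in T\}\le d.\tag{7}$$

(ii) *Let $k\le d$ be a positive integer. Every union of $k$ convex subsets of $E$ is jointly approximable by operators of rank at most $k$. In particular, for any $w_1,\dots,w_k\in E$ there is one sequence $(\xi_n)$ with*
$$\{w_1,\dots,w_k\}\subset\liminf_n\ \inf\nolimits_{\widehat C}\Lambda(\xi_n).$$

(iii) *If $d=\infty$, there is one net $(\xi_\alpha)$ of finite rank operators such that*
$$\liminf_\alpha\ \inf\nolimits_{\widehat C}\Lambda(\xi_\alpha)=\limsup_\alpha\ \inf\nolimits_{\widehat C}\Lambda(\xi_\alpha)=\inf\nolimits_{\widehat C}\Phi0 .$$
*The gaps tend to zero uniformly on compact subsets of $E$. If $W$ is separable, the net can be chosen to be a sequence.*

*Proof.* (i) Let $S$ be jointly approximable, and let $T$ and $\varepsilon$ be given. Proposition 2.1 and Lemma 2.3(ii) provide one $\xi$ and pairs $p_w=(\theta_w,\theta_w\xi)\in M_\varepsilon(w)$, $w\in T$. These pairs lie in the image of $\operatorname{span}B$ under the linear map $\theta\mapsto(\theta,\theta\xi)$. So (7) follows from Lemma 2.1.

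Conversely, let the pairs $p_w\in M_\varepsilon(w)$, $w\in T$, span a space $V$ of dimension $s\le d$. They lie in the affine space $\{(\theta,\lambda)\in V:\theta(e)=1\}$, which has dimension $s-1$. Being finite in number, they lie in a simplex of this affine space, with vertices $r_1,\dots,r_s$. The vertices need not belong to $\mathcal D$.

Lemma 3.1 gives $u_w\in\mathcal D$ and, for arbitrarily small $t>0$, an operator $\xi$ of rank at most $s$ with $p_w+tu_w\in\Gamma(\xi)$ for all $w\in T$. Since $B\subset C^*$, the first component of $p_w+tu_w$ is at least $1$ at $e$. By Lemma 2.3(i),
$$\gamma_\xi(w)\le\Delta(w,p_w+tu_w)\le\varepsilon+t\,\Delta(w,u_w).$$
The numbers $\Delta(w,u_w)$ are finite and do not depend on $t$. Hence $\gamma_\xi\le2\varepsilon$ on $T$ for small $t$, and Proposition 2.1 applies.

(ii) Split a finite subset $T$ of the union into at most $k$ groups, each lying in a convex subset of $E$. By Lemma 2.3(iii), a single pair serves all the points of a group. The preceding construction then applies with $s\le k$.

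(iii) The sets $M_\varepsilon(w)$ are nonempty by Lemma 2.3(iii), and (7) is automatic when $d=\infty$. So $E$ is jointly approximable by the finite rank operators constructed in (i). Proposition 2.1 gives the remaining assertions. ■

By Lemma 2.2(iii), Theorem 4.1 of El Ghali (2000) is contained in the case $k=1$ of (ii).

**REMARK 3.1** Condition (R) is necessary even for approximating the points of $\inf_{\widehat C}\Phi0$ one at a time. Indeed, suppose that $v\in K\setminus\operatorname{cl}(\Phi0+C)$. By (3), some $w=v+te$ with $t>0$ belongs to $\inf_{\widehat C}\Phi0$. The set $\operatorname{int}K$ is then a neighborhood of $w$ which misses every $\inf_{\widehat C}\Lambda(\xi)$.

## 4. Positive multipliers

Let $P\subset Y$ be a convex cone containing $0$, and let $f\subset X\times W$ and $g\subset X\times Y$. The programs
$$\underset{g(x)\cap(y-P)\ne\emptyset}{\text{minimize}}\ f(x),\qquad y\in Y,\tag{8}$$
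have a marginal relation with $\Phi+P\times\{0\}=\Phi$. Hence $\lambda\le0$ on $P$ whenever $(\theta,\lambda)\in\mathcal D$. The customary multipliers for (8) are the *positive* ones,
$$\Xi_+=\{\xi\in\Xi:-\xi(P)\subset C\}.$$
The operators of Lemma 3.1 need not be positive.

We call (8) *admissible* if $\Phi0\neq\emptyset$, $\Phi+\{0\}\times C$ is convex, (R) holds, and the program is *bounded below*, in the sense that $\inf\theta(f(X))>-\infty$ for all $\theta\in C^*$. The last condition gives $C^*\times\{0\}\subset\mathcal D$.

An *order unit* of $C^*$ is an element $\sigma\in C^*$ such that each $\eta\in C^*$ satisfies $m\sigma-\eta\in C^*$ for some $m>0$.

**LEMMA 4.1** *If $\sigma$ is an order unit of $C^*$, there is $m>0$ such that $|c|\le m\sigma(c)$ for all $c\in C$.*

*Proof.* Let $C_1^*=\{\eta\in C^*:\eta(e)=1\}$. By separation, $|v|=\sup\{|\eta(v)|:\eta\in C_1^*\}$. If the conclusion fails, there are $\eta_n\in C_1^*$ with $4^n\sigma-\eta_n\notin C^*$. The series $\eta=\sum_{n\ge1}2^{-n}\eta_n$ converges pointwise and is dominated by $|\cdot|$, so $\eta\in C^*$. Choose $m$ with $m\sigma-\eta\in C^*$. Then $2^nm\sigma-\eta_n\in C^*$ for all $n$, which is a contradiction once $2^n\ge m$. ■

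**THEOREM 4.1** *Suppose that $\operatorname{int}C\ne\emptyset$ and that $C^*$ is not a half-line. The following are equivalent:*

(i) *$C^*$ has no order unit;*

(ii) *for every admissible program, (5) holds along a net of finite rank operators in $\Xi_+$ (a sequence, if $W$ is separable);*

(iii) *for every admissible program with $Y=\mathbb R$ and $P=\mathbb R_+$, any two points of $\min_{\widehat C}\Phi0$ are jointly approximable in $\Xi_+$.*

*Proof.* (i) ⇒ (ii). Fix $w_1,\dots,w_k\in E$, $\varepsilon>0$ and $p_i=(\theta_i,\lambda_i)\in M_\varepsilon(w_i)$. For $0<\delta<1/k$ we construct $\eta_j\in C^*$ and $c_j\in C$, $j\le k$, such that
$$\Delta(w_j,(\eta_j,0))\le\delta,\qquad\eta_j(c_j)=1,\qquad\eta_i(c_j)\le\delta\ \ (i\ne j),\qquad\theta_i(c_j)\le\delta\ \ (\text{all }i).\tag{9}$$

Suppose that this has been done for the indices below $j$, and put $\sigma=\sum_{i\le k}\theta_i+\sum_{i<j}\eta_i$. As $\sigma$ is not an order unit, some $\eta_j\in C^*$ satisfies $m\sigma-\eta_j\notin C^*$ for all $m>0$. This property survives multiplication of $\eta_j$ by a positive number. We may therefore require that $\Delta(w_j,(\eta_j,0))\le\delta$ and that $\eta_j(c_i)\le\delta$ for $i<j$. Taking $m=1/\delta$, we find $c_j\in C$ with $0\le\sigma(c_j)<\delta\eta_j(c_j)$. Scaling $c_j$ so that $\eta_j(c_j)=1$ completes the step.

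The operator $\xi=\sum_j\lambda_j(\cdot)c_j$ belongs to $\Xi_+$. Consider the nonnegative matrices
$$Q=(\theta_i(c_j)),\qquad N=(\eta_i(c_j)),\qquad A=(a_{ij})=N\sum_{n\ge0}Q^n .$$
The series converges because $k\delta<1$. We have $A=N+AQ$, so $a_{ii}\ge1$. By (9), $A$ tends to the identity matrix as $\delta\to0$.

Put $\theta_i'=\eta_i+\sum_ja_{ij}\theta_j$. Then $\theta_i'(e)\ge1$ and $\theta'_i(c_l)=(N+AQ)_{il}=a_{il}$. Consequently,
$$(\theta_i',\theta_i'\xi)=(\eta_i,0)+\sum_ja_{ij}p_j .$$
Lemma 2.3(i) gives
$$\gamma_\xi(w_i)\le\delta+\sum_ja_{ij}\Delta(w_i,p_j).$$
As $\delta\to0$, the right side tends to $\Delta(w_i,p_i)\le\varepsilon$. So it is at most $2\varepsilon$ for small $\delta$, and Proposition 2.1 yields (ii).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that $C^*$ has an order unit $\theta_1$, normalized by $\theta_1(e)=1$. Let $m$ be given by Lemma 4.1; taking $c=e$ shows that $m\ge1$. Choose $\theta_2\in C^*$ with $\theta_2(e)=1$ and $\theta_2\ne\theta_1$. Choose $u\in W$ with $\theta_1(u)=0$ and $\theta_2(u)=1$, and put $v=e-u$. Consider the program with
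$$X=\{x\in W:|x|\le|u|+1,\ \theta_1(x)\ge0\},\qquad f(x)=x,\qquad g(x)=-\theta_2(x).$$
It is convex and bounded below. Since $e\in X$ and $g(e)<0$, the Slater condition holds, so the program is admissible. The points $u$ and $v$ minimize $\theta_1$ and $\theta_2$, respectively, on $\Phi0$. Hence both are weakly minimal.

A positive multiplier has the form $\xi(y)=-yc$ with $c\in C$, and $\Lambda(\xi)$ contains $x-\theta_2(x)c$ for each $x\in X$. We distinguish two cases.

If $|c|\le1/2$, take $x=-u$. Then $v-e+c\in\Lambda(\xi)$, so $\gamma_\xi(v)\ge1/2$.

If $|c|>1/2$, put $s=1/(4|c|)$ and $x=u+s(c-\theta_1(c)e)$. Then $\theta_1(x)=0$ and $|x-u|\le1/2$. Thus $x\in X$ and $\theta_2(x)\ge1/2>s$. It follows that
$$u-s\theta_1(c)e=\big(x-\theta_2(x)c\big)+(\theta_2(x)-s)c\in\Lambda(\xi)+C,$$
so $\gamma_\xi(u)\ge s\theta_1(c)\ge1/(4m)$.

By Proposition 2.1, $\{u,v\}$ is not jointly approximable in $\Xi_+$. ■

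**REMARK 4.1** Condition (i) holds for the usual cone of $C(\Omega)$, where $\Omega$ is any infinite compact Hausdorff space, and hence for $\ell^\infty$ and $L^\infty[0,1]$. Indeed, take nonnegative functions $c_n$ of norm one with disjoint supports. Then $\sum_n\sigma(c_n)\le\sigma(1)$ for every $\sigma\in C^*$, so Lemma 4.1 excludes an order unit. Condition (i) always fails in finite dimension, where any relative interior point of $C^*$ is an order unit.

## 5. Minimal points

In this section $C$ is closed and pointed, and its interior may be empty. A *base* of $C$ is a convex set $D$ with $0\notin\operatorname{cl}D$ and $C=\mathbb R_+D$. We use two standard facts: $\min_C(A+C)=\min_CA$ for every $A$, and every nonempty weakly compact set has a minimal point (by Zorn's lemma).

**THEOREM 5.1** *Let $C$ be closed and pointed, and let $\Phi+\{0\}\times C$ be convex. Assume one of the following:*

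(a) *$C$ has a weakly compact base;*

(b) *$\Phi+\{0\}\times C=G+\{0\}\times C$ for a weakly compact convex set $G\subset Y\times W$.*

*Let $S\subset\min_CK$, where either $d=\infty$ or $S$ has at most $d$ elements. Then there is one net $(\xi_\alpha)$ of finite rank operators with the following property. For each $w\in S$ there are, for all large $\alpha$, points*
$$v_\alpha\in(w-C)\cap\min\nolimits_CK_{\xi_\alpha}$$
*such that $\tau(v_\alpha)\to\tau(w)$ for every $\tau\in C^*$. Thus $v_\alpha\to w$ weakly if $W^*=C^*-C^*$, and in the topology of $W$ if $C$ has a bounded base.*

*In case* (b), *$\min_CK=\min_C\Phi0$ and $\min_CK_\xi=\min_C\Lambda(\xi)$ for all $\xi\in\Xi$.*

*Proof.* Fix a finite set $T\subset S$ and $\sigma\in C^*$. For $w\in T$, put
$$A_w=\{w-c:c\in C,\ \sigma(c)\ge1\}.$$
This closed convex set misses $K$ and satisfies $A_w-C=A_w$. We claim that
$$\sup\theta_w(A_w)<q(p_w)\quad\text{for some }p_w=(\theta_w,\lambda_w)\in\mathcal D.\tag{10}$$
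If $A_w=\emptyset$, take $p_w=0$. Otherwise we argue as follows.

In case (a), let $D$ be the base and choose $\varepsilon>0$ with $\varepsilon\sigma<1$ on $D$. Strongly separate the weakly compact convex set $\{0\}\times(w-\varepsilon D)$ from $H$. The resulting pair lies in $\mathcal D$. It satisfies (10) because $A_w\subset w-\varepsilon D-C$.

In case (b), strongly separate $\{0\}\times A_w$ from $G$. The functional $\theta_w$ so obtained is bounded above on $A_w-C$, so it lies in $C^*$. Hence $q(p_w)$ equals the corresponding infimum over $G$, which gives (10).

Apply Lemma 3.1, taking the $p_w$ themselves as the $r_j$. We obtain $u_w=(\eta_w,\mu_w)\in\mathcal D$ and, for arbitrarily small $t>0$, a finite rank $\xi$ with $p_w+tu_w\in\Gamma(\xi)$ for all $w\in T$. For small $t$, (2) and (10) give
$$\inf(\theta_w+t\eta_w)(K_\xi)\ge q(p_w)+tq(u_w)>\sup\theta_w(A_w)+t\eta_w(w)\ge\sup(\theta_w+t\eta_w)(A_w).$$
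So this operator $\xi=\xi_{T,\sigma}$ satisfies
$$\sigma(w-v)<1\qquad\text{for all }w\in T\text{ and }v\in K_\xi\cap(w-C).\tag{11}$$
Direct the indices $\alpha=(T,\sigma)$ by inclusion and by the order of $C^*$. We next find the points $v_\alpha$, for $w\in T$.

In case (a), choose $\sigma_0\in C^*$ with $\sigma_0\ge1$ on $D$. For $\sigma\ge\sigma_0$, the set $K_\xi\cap(w-C)$ contains $w$, and by (11) it is a closed convex subset of $w-[0,1]D$. It is therefore weakly compact. Any of its minimal points is minimal in $K_\xi$.

In case (b), let $G_\xi$ be the image of $G$ under $(y,v)\mapsto v-\xi y$. This set is weakly compact. Hence $\Lambda(\xi)+C=G_\xi+C$ is closed and equals $K_\xi$. Similarly $\Phi+\{0\}\times C$ is closed, so $K=\Phi0+C$. This proves the last assertion of the theorem. The set $G_\xi\cap(w-C)$ is nonempty and weakly compact, and any of its minimal points is minimal in $K_\xi$.

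In both cases, (11) gives $0\le\tau(w-v_\alpha)<1/n$ once $\sigma\ge n\tau$. Finally, if $D$ is a bounded base and $\sigma_0\ge1$ on $D$, then $w-v_\alpha\in[0,\sigma_0(w-v_\alpha)]D$, so $v_\alpha\to w$ in $W$. ■

## 6. Comparison with exact duality

We return to cones with nonempty interior.

### 6.1. Finite codimension

Under the Slater condition, the criterion of Theorem 3.1 can be stated with exact multipliers.

**PROPOSITION 6.1** *Assume the Slater condition and $d<\infty$. A set $S\subset E$ is jointly approximable if and only if there are $p_w\in M_0(w)$, $w\in S$, which span a space of dimension at most $d$. In particular, $E$ is jointly approximable if and only if $K_\xi=K$ for a single $\xi\in\Xi$.*

*Proof.* Sufficiency in the first assertion follows from Theorem 3.1(i). For necessity, take a symmetric neighborhood $U$ of the origin with $(0,\bar w)+U\subset H$. For $(\theta,\lambda)\in M_\varepsilon(w)$ and $(y,v)\in U$ we have
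$$\theta(v)-\lambda(y)\ge-|w-\bar w|-\varepsilon .$$
So $M_\varepsilon(w)$ is equicontinuous. It is also weak\* closed, since $q$ is weak\* upper semicontinuous. Hence it is weak\* compact.

For finite $T\subset S$ and $0<\varepsilon\le1$, consider the families $(p_w)\in\prod_{w\in S}M_1(w)$ which satisfy (7) and have $p_w\in M_\varepsilon(w)$ for $w\in T$. They form a closed set, because linear independence of functionals is witnessed by a nonzero determinant. By Theorem 3.1(i), these closed sets have the finite intersection property. Any common point is the required family.

Now let $S=E$ and write $p_w=(\theta_w,\lambda_w)$. By (3),
$$K=\bigcap_{w\in E}\{v:\theta_w(v)\ge\theta_w(w)\}.$$
So the $\theta_w$ have common kernel $l(K)$ and span a space of dimension $d$. Choose among the $p_w$ pairs $(\theta_j,\lambda_j)$, $j\le d$, with independent first components. They form a basis of the span of all the $p_w$.

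Take $e_l\in W$ with $\theta_j(e_l)=\delta_{jl}$, and put $\xi=\sum_l\lambda_l(\cdot)e_l$. Then $\Gamma(\xi)$ contains every $p_w$. Hence $\gamma_\xi=0$ on $E$, and $K_\xi=K$ by (3). The converse is clear. ■

The next theorem shows that the number $d$ is sharp for every upper image other than an intersection of $d$ half-spaces. Modulo $l(K)$, these exceptions are the translates of lattice cones. This is reminiscent of the equivalence between the Hahn–Banach extension property and the least upper bound property (Bonnice and Silverman, 1967; To, 1971).

**THEOREM 6.1** *Let $\operatorname{int}C\neq\emptyset$, and let $K=K+C$ be a nonempty closed convex proper subset of $W$ with $d<\infty$.*

(i) *If $K$ is an intersection of $d$ closed half-spaces, then $\operatorname{Fr}K$ is jointly approximable for every $\Phi$ which satisfies the assumptions of Theorem 3.1 and has upper image $K$.*

(ii) *Otherwise, there is a convex $\Phi\subset\mathbb R\times W$ with $\Phi0=K$ for which some $d+1$ weakly minimal values are not jointly approximable. Moreover, $\Phi$ satisfies the Slater condition, and $\varphi_\theta$ is convexoid at $0$ for all $\theta\in C^*\setminus\{0\}$.*

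*Proof.* (i) The boundary of $K$ is a union of $d$ convex sets, so Theorem 3.1(ii) applies.

(ii) We use Theorem 18.8 of Rockafellar (1970): a closed convex subset of $\mathbb R^d$ with nonempty interior is the intersection of its tangent half-spaces. A half-space is tangent if it is the only supporting half-space at some boundary point.

Apply this theorem in $W/l(K)$. The normals of the tangent half-spaces span a space of dimension $d$, and by assumption there are more than $d$ such half-spaces. We thus find $w_0,\dots,w_d\in\operatorname{Fr}K$ and distinct $\theta_0,\dots,\theta_d\in C^*$ such that:

- $\theta_i$ is the only functional that equals $1$ at $e$ and attains its minimum over $K$ at $w_i$;
- $\theta_1,\dots,\theta_d$ are linearly independent.

For $i\ne j$, the midpoint of $w_i$ and $w_j$ is interior to $K$, since a functional supporting $K$ there would support it at both points. Choose $\delta>0$ with $(w_0+w_j-\delta e)/2\in K$ for all $j\ge1$. Put $a_0=1$, $a_1=\dots=a_d=0$, and
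$$\Phi=\operatorname{conv}\Big((\{0\}\times K)\cup\{(y,w_i+ya_ie):y=\pm\delta,\ 0\le i\le d\}\Big)+\{0\}\times C .$$

A convex combination with first coordinate $0$ gives equal total weights to the levels $y=\delta$ and $y=-\delta$. Its second coordinate is therefore a convex combination of a point of $K$ and of the points
$$\tfrac12\big(w_i+w_j+\delta(a_i-a_j)e\big),$$
all of which lie in $K$. Hence $\Phi0=K$.

The inclusion $[-\delta,\delta]\times(w_1+C)\subset\Phi$ gives the Slater condition. It also shows that each convex function $\varphi_\theta$ is bounded above near $0$. So $\varphi_\theta$ is either subdifferentiable at $0$ or equal to $-\infty$ there, and in both cases it is convexoid.

Let $(\theta,\lambda)\in M_0(w_i)$. Then $\theta$ supports $K$ at $w_i$, so $\theta=\theta_i$. Testing at the points $(y,w_i+ya_ie)$ with $y=\pm\delta$ gives $\lambda=a_i$. The $d+1$ pairs
$$(\theta_0,1),\ (\theta_1,0),\ \dots,\ (\theta_d,0)$$
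are linearly independent. By Proposition 6.1, $\{w_0,\dots,w_d\}$ is not jointly approximable. ■

### 6.2. Infinite codimension

When $d=\infty$, convergence to the whole frontier no longer yields a single exact multiplier, even under the Slater condition. Nor can compact sets be replaced by bounded sets in Theorem 3.1(iii). One example shows both facts.

**EXAMPLE 6.1** Let $W$ be the space of convergent real sequences, with the supremum norm, the usual cone and $e=(1,1,\dots)$. Put
$$\Phi=\{(y,w)\in[-1,1]\times W:\ w\ge0,\ w_1+w_2+y\ge2\}.$$
The Slater condition holds, $K=\{w\ge0:w_1+w_2\ge2\}$, and $d=\infty$. A point $w\in K$ lies in $E$ exactly when $\inf_jw_j=0$ or $w_1+w_2=2$.

Let $b_n$ be the $n$-th unit vector, and put $\xi_n(y)=-nyb_n$ for $n\ge3$. Every $v\in K_{\xi_n}$ satisfies
$$v_j\ge0\quad(j\ne n),\qquad v_1+v_2+v_n/n\ge2 .$$
Hence $\gamma_{\xi_n}\to0$ on $E$, and (5) holds along this sequence.

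On the other hand, every $\xi\in\Xi$ satisfies
$$\sup\{\gamma_\xi(w):w\in E,\ \|w\|\le4\}\ge1/8 .$$
To see this, write $\xi(y)=-yz$ with $z\in W$.

If $\|z\|\le1/4$, the point $(1,(\tfrac12,\tfrac12,0,0,\dots))$ of $\Phi$ gives an element of $\Lambda(\xi)$ below $\tfrac34e$. Since $e\in E$, we get $\gamma_\xi(e)\ge1/4$.

If $\|z\|>1/4$, choose $y=\pm1/(4\|z\|)$ and an index $j$ with $yz_j\le-1/8$. Let $w$ have $j$-th coordinate $0$ and all other coordinates equal to $3$. Then $(y,w)\in\Phi$, the point $\tfrac43w$ lies in $E$, and $w+yz\le\tfrac43w-\tfrac18e$. Hence $\gamma_\xi(\tfrac43w)\ge1/8$.
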